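# Learning to Coordinate a Secondary Network without Knowing Whether It Is Symmetric

Claude

*Autonomous unpublished manuscript*

## Abstract

A central coordinator assigns $K$ secondary users to $N\ge K$ channels for $T$ slots. It observes the rewards of the pairs it uses, which are bounded and i.i.d. over time. The standard worst-case regret guarantee is of order $\sqrt{KNT}$ when the users are known to be identical, and $K\sqrt{NT}$ when nothing is known. We show that this knowledge is unnecessary. One polynomial-time policy, given only $K$, $N$ and $T$, has regret
$$O\big((1+\|X\|)\sqrt{KNT}\,\log^{7/2}(2NT)\big)$$
on every network and against every time-sharing schedule $X$ simultaneously. Here $X$ is the matrix of user–channel frequencies and $\|X\|$ is its Frobenius norm. Round Robin has norm $1$, Round Robin within $m$ groups has norm $\sqrt m$, and a fixed assignment has norm $\sqrt K$. For $N\ge3K$, the bound is minimax optimal up to logarithmic factors at each of these levels whenever it is below the trivial bound $KT$. For long horizons and large $N/K$, the additive $1$ cannot be removed. The policy runs the Hungarian algorithm on randomly penalized confidence indexes and never pools the rewards of different users.

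## I. Introduction

In Opportunistic Spectrum Access, secondary users (SUs) transmit on channels that licensed users leave idle. The value of a channel to an SU depends on its availability and on the SU's sensor, and both must be learned.

Jouini, Di Felice, Bononi and Moy [1] propose two mechanisms for this task. If the network is *symmetric*, meaning that all SUs have the same expected rewards, the SUs pool their observations and rotate over the best channels in Round Robin fashion. Otherwise each SU learns separately and the Hungarian algorithm assigns the channels. The first mechanism is faster but can fail without symmetry. The second is safe, but in the simulations of [1] it multiplies the regret of a symmetric network by about $K$. In worst-case terms the two guarantees are $\sqrt{KNT}$ and $K\sqrt{NT}$, up to logarithms.

A network that does not know its own sensing errors cannot know which mechanism to use. It may also lie between the two cases. Can one policy obtain the fast rate when the network permits it, and the safe rate always? In several other bandit problems, adaptation of this kind provably costs a polynomial factor [10]–[12].

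This paper shows that here it costs only logarithmic factors. It makes three contributions.

First, we give a policy whose regret against any schedule $X$ is $\tilde O((1+\|X\|)\sqrt{KNT})$, with no assumption on the matrix of expected rewards (Theorem 1). A network is therefore learned quickly whenever some nearly optimal schedule shares the channels widely. The users need not resemble each other, and the policy is told nothing about that schedule.

Second, for $N\ge 3K$ we prove matching lower bounds (Theorem 2). They also identify norm $1$, the norm of Round Robin, as the level below which adaptation stops being free. We further show that the Hungarian algorithm on unpenalized indexes does not adapt (Proposition 1).

Third, we prove an inequality for the random assignment problem on which the upper bound rests (Lemma 3). Subtract independent penalties, uniform on $[0,\theta]$, from arbitrary weights in $[0,1]$. The best matching then falls short of any given schedule $X$ by only $\tilde O(\theta(1+\|X\|^2))$.

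Section II discusses earlier work and Section III gives the model. Section IV describes the policy, and Section V the underlying allocation problem. Section VI contains the results. Section VII discusses information sharing and Section VIII concludes. The lemmas and lower bounds are proved in the Appendix.

## II. Related Work

Gai, Krishnamachari and Jain [2] combined the $UCB_1$ index [3] with maximum-weight matching. General semi-bandit results give regret $O(K\sqrt{NT\log T})$ for such an index policy [4] and $O(K\sqrt{NT})$ for mirror descent [5]. With known symmetry the problem is a bandit with multiple plays, and the regret is $\tilde O(\sqrt{KNT})$ [4], [6]. We know of no earlier policy that has both guarantees.

Faster learning of matchings has been obtained by assuming rank one [7] or low rank [8]. Those policies are built for the assumed structure. Wang et al. [9] study reward sharing among similar players, including the case of unknown similarity, in a model without collisions.

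The price of adaptation has been studied for a favoured arm [10], for unknown smoothness [11] and for an unknown number of optimal arms [12]. Theorem 2(b) follows the argument of those papers. Bounds that scale with the norm of the comparator are known for convex and linear bandits, in a different model [13]. The expression $\|X\|\sqrt{KNT}$ is the usual guarantee of gradient descent [14], which needs the entire reward matrix at each slot and a step size tuned to $\|X\|$.

Several of our tools have precedents. Randomly perturbed weights appear in [15], although our penalties act more like the subsampling of arms in [12], [16]. The quadratically regularized assignment problem and its dual are standard [17]. Lemma 2 uses Karger's contraction argument for counting cuts [18], and Lemma 3 uses localization as in [19].

The closest precedent of Lemma 3 is the inequality of Dyer, Frieze and McDiarmid [20]. It bounds the expected optimum of a linear program with $m$ constraints and uniform random costs by the sum of the $m$ largest coordinates of a feasible point. Mixing a fraction $\alpha$ of a fixed assignment into Round Robin costs order $1+\alpha K$ in that bound, against $\tilde O(1+\alpha^2K)$ in ours. Our proof of adaptation needs the quadratic dependence.

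## III. Network Model

### A. Primary network

There are $N$ channels and time is slotted. In the model of [1], channel $n$ is idle with probability $\mu_n$, independently across slots.

### B. Secondary users

There are $K\le N$ SUs. If SU $k$ has false alarm probability $\epsilon_{kn}$ on channel $n$, its reward there is Bernoulli with mean $\lambda_{kn}=(1-\epsilon_{kn})\mu_n$.

We assume only that the reward matrices of the successive slots are i.i.d., with entries in $[0,1]$ and unknown mean $\lambda\in[0,1]^{K\times N}$. Entries within a slot may be dependent. A *Bernoulli network* is one whose entries are independent Bernoulli variables.

At slot $t$ the coordinator chooses a matching $A_t$ of SUs to channels, possibly leaving some SUs silent. It observes the rewards of the pairs in $A_t$ only. We identify matchings with $0/1$ matrices and write $e=(k,n)$ for a pair.

We write $\langle\cdot,\cdot\rangle$ for the entrywise inner product, $\|\cdot\|$ for the Frobenius norm, and $x_+=\max(x,0)$. The notation $a\lesssim b$ means $a\le Cb$ for a universal constant $C$, and $\tilde O$ hides powers of
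$$\ell=10\ln(2NT).$$

## IV. Learning Mechanism

Suppose that pair $e$ has been used $s$ times before slot $t$, with average reward $\hat\lambda_e$. Its index is
$$B_e(t)=\min\big\{1,\ \hat\lambda_e+\sqrt{\ell/(2s)}\big\},$$
with $B_e(t)=1$ if $s=0$. The corresponding confidence widths are $w_0=1$ and $w_s=\sqrt{2\ell/s}$ for $s\ge1$.

> **Channel Selection Policy 1.** For stages $j=0,1,2,\dots$, set
> $$\theta_j=2^{-j}\sqrt{KN},\qquad \Phi_j=KN\ell^2/\theta_j .$$
>
> **Step 1 (penalties).** Draw independent penalties $\eta_e$, uniform on $[0,\theta_j]$, one for each pair. Redraw them all until
> $$\sum_e\sum_{s=0}^{T-1}(w_s-\eta_e/2)_+\le\Phi_j.\tag{1}$$
> Keep them fixed throughout the stage.
>
> **Step 2 (coordination).** At each slot, use the Hungarian algorithm to play a matching $A_t$ that maximizes $\langle B(t)-\eta,A\rangle$. Record the *charge* $\ell\theta_j+\langle\eta,A_t\rangle$.
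>
> **Step 3 (adaptation).** End the stage as soon as its total charge reaches $4\Phi_j$.

Observations are kept from one stage to the next. Penalties and charges are internal to the policy and do not affect the rewards.

Large penalties confine exploration to a few pairs, and $\Phi_j$ bounds its cost. If there are many good assignments, one of them has small penalties and the stage lasts a long time. If the good assignments require particular pairs, the charges accumulate quickly and the penalties are halved.

Three elementary properties will be used.

**(P1)** Each draw satisfies (1) with probability at least $1/2$. Indeed, $\mathbb E(w-\eta_e/2)_+\le w^2/\theta_j$ and $\sum_{s<T}w_s^2\le1+2\ell(1+\ln T)\le\ell^2/2$, so Markov's inequality applies. The policy thus runs in expected polynomial time.

**(P2)** The total charge of stage $j$ is at most $5\Phi_j$. Every played pair has $\eta_e\le B_e(t)\le1$, so the charge of one slot is at most $\ell\sqrt{KN}+K\le\Phi_0$.

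**(P3)** By the same bound, completing stage $j$ takes at least $2^{j+2}$ slots. Every stage that is started therefore has $2^j\le T$ and $\theta_j\ge1/T$. There are at most $1+\log_2T\le\ell$ stages.

## V. General Resource Allocation Problem

### A. Schedules and Round Robin

**Definition 1.** A *schedule* is a nonnegative $K\times N$ matrix $X$ whose row and column sums are at most $1$. Its *rigidity* is $\|X\|^2$.

Schedules are exactly the convex combinations of matchings, and $X$ earns $\langle\lambda,X\rangle$ per slot. The rigidity is the expected number of SUs that receive the same channel in two independent draws from such a combination.

A group of $s$ users rotating over $s$ channels contributes $s^2\cdot s^{-2}=1$ to the rigidity. Full Round Robin therefore has rigidity $1$, and a fixed assignment of all users has rigidity $K$. The two scenarios of the regret experiments in [1] have optimal schedules of rigidity $1$ and $2$.

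### B. Job assignment and prices

For a weight matrix $\omega$, let $V(\omega)$ be the maximum weight of a matching. A *price vector* $y\ge0$ has one coordinate for each user and each channel. Put
$$|y|=\sum_vy_v,\qquad z_{kn}(y)=\lambda_{kn}-y_k-y_n .$$
For a schedule $X$ and a user or channel $v$, let $s_v=1-\sum_{e\ni v}X_e\ge0$. Then
$$\langle\lambda,X\rangle=|y|+\langle z(y),X\rangle-\sum_vs_vy_v\ \le\ |y|+\langle z(y),X\rangle.\tag{2}$$
For $\eta\ge0$, linear programming duality gives
$$V(\lambda-\eta)=\min\big\{|y|:\ y\in[0,1]^{K+N},\ z(y)\le\eta\big\}.\tag{3}$$

### C. Regularized assignment

For $\sigma>0$, let $Q(\sigma)$ be the maximum of $\langle\lambda,X\rangle-\sigma\|X\|^2$ over schedules, and let $X^\sigma$ attain it. The Karush–Kuhn–Tucker conditions give prices $y^\sigma\ge0$ such that $X^\sigma=z(y^\sigma)_+/(2\sigma)$ and $s_vy^\sigma_v=0$ for all $v$. By (2),
$$Q(\sigma)=|y^\sigma|+\frac{\|z(y^\sigma)_+\|^2}{4\sigma},\qquad z_e(y^\sigma)\le2\sigma\ \text{ for all }e.\tag{4}$$
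These objects are deterministic and are used only in the analysis.

## VI. Theoretical Analysis

### A. Definition of the regret

The regret against a schedule $X$ is
$$R_T(X)=T\langle\lambda,X\rangle-\mathbb E\sum_{t=1}^T\langle\lambda,A_t\rangle .$$
The usual regret of the network is $R_T=\max_XR_T(X)$.

### B. Theoretical results: arbitrary networks

> **Theorem 1 (Upper bound on the regret).** There is a universal constant $C$ such that, for all $K\le N$, all $T$, every network of Section III and every schedule $X$, Policy 1 satisfies
> $$R_T(X)\le C\ell^{7/2}(1+\|X\|)\sqrt{KNT}.$$
> In particular,
> $$R_T\le\min_X\Big\{T\big(V(\lambda)-\langle\lambda,X\rangle\big)+C\ell^{7/2}(1+\|X\|)\sqrt{KNT}\Big\}.$$

*Proof.* The proof relies on Lemmas 1 and 3 of the Appendix. Let $c_1\ge1$ be the constant of Lemma 3 and put $\kappa=8c_1\ell^2$. Consider one stage, dropping its subscript, and set
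$$\sigma=c_1\ell^2\theta=\kappa\theta/8,\qquad y=y^\sigma,\qquad z=z(y^\sigma),\qquad Z=\|z_+\|.$$

*The good event.* Consider first a draw of $\eta$ that is not conditioned on (1). Lemma 3, applied to $X^\sigma$, shows that with probability at least $1-e^{-\ell}$,
$$V(\lambda-\eta)\ge Q(\sigma)-\sigma.\tag{5}$$

The variables $(z_e-\kappa\eta_e)_+$ are independent and lie in $[0,2\sigma]$ by (4). Since $\kappa\eta_e$ is uniform on $[0,8\sigma]$, their means sum to at most $Z^2/(16\sigma)$. A sum $S$ of independent variables in $[0,b]$ satisfies $\mathbb Ee^{S/b}\le e^{2\mathbb ES/b}$. Hence, with probability at least $1-e^{-\ell}$,
$$\sum_e(z_e-\kappa\eta_e)_+\le\frac{Z^2}{8\sigma}+2\sigma\ell.\tag{6}$$

By (P1), conditioning on (1) at most doubles these failure probabilities. So, outside an event of probability at most $(2KNT+4T)e^{-\ell}\le1/(NT)$, the conclusion of Lemma 1 and inequalities (5) and (6) hold in all stages. The exceptional event contributes at most $1$ to the regret, and we exclude it from now on.

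*Two bounds on the reward of a stage.* Let the stage last $\tau$ slots. Summing over these slots, put $G=\sum_t\langle\lambda,A_t\rangle$ and $P=\sum_t\langle\eta,A_t\rangle$. Lemma 1, (5) and (4) give
$$G\ge\tau\Big(|y|+\frac{Z^2}{4\sigma}-\sigma\Big)+\frac P2-\Phi.\tag{7}$$
Applying (2) to each $A_t$, and then (6), gives
$$G\le\tau\Big(|y|+\frac{Z^2}{8\sigma}+2\sigma\ell\Big)+\kappa P.\tag{8}$$
By (P2), $P+\ell\theta\tau\le5\Phi$. Comparing (7) with (8) therefore yields
$$\frac{\tau Z^2}{8\sigma}\le\Phi+\kappa P+3\sigma\ell\tau\le\Phi+\kappa(P+\ell\theta\tau)\le6\kappa\Phi .$$
Now use $8\sigma=\kappa\theta$ and $\theta\Phi=KN\ell^2$. The last inequality and $\ell\theta\tau\le5\Phi$ become
$$\tau Z\le\kappa\ell\sqrt{6KN\tau},\qquad \tau\theta\le\sqrt{5\ell KN\tau}.\tag{9}$$
Thus the stopping rule controls $Z$, although the policy never estimates it.

*Regret of a stage.* For every schedule $X$, (2) and the Cauchy–Schwarz inequality give $\langle\lambda,X\rangle\le|y|+Z\|X\|$. Together with (7),
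$$\tau\langle\lambda,X\rangle-G\le\tau Z\|X\|+\tau\sigma+\Phi-P/2.\tag{10}$$

*Summation.* Let $J$ be the last stage. Each stage $j<J$ was completed, so
$$P_j/2\ge2\Phi_j-\ell\theta_j\tau_j/2=\Phi_{j+1}-\ell\theta_j\tau_j/2 .$$
The exploration costs therefore telescope:
$$\sum_{j\le J}(\Phi_j-P_j/2)\le\Phi_0+\frac\ell2\sum_{j\le J}\theta_j\tau_j .$$
Summing (10) and using (9), we obtain
$$T\langle\lambda,X\rangle-\sum_{t=1}^T\langle\lambda,A_t\rangle\lesssim\Phi_0+\ell^3(1+\|X\|)\sum_{j\le J}\sqrt{KN\tau_j}.$$
Finally, $\Phi_0=\ell^2\sqrt{KN}$, and $\sum_j\sqrt{\tau_j}\le\sqrt{\ell T}$ by (P3). ∎

### C. Theoretical results: symmetric and partly symmetric networks

To apply Theorem 1, it suffices to exhibit a good schedule. Policy 1 has all the following guarantees at once.

**Corollary 1.**

(i) Every network has $R_T=\tilde O(K\sqrt{NT})$, and every symmetric network has $R_T=\tilde O(\sqrt{KNT})$.

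(ii) Suppose that the rows of $\lambda$, or its columns, can be split into $m$ groups within which they differ by at most $\gamma$ in every entry. Then $R_T\le\gamma KT+\tilde O(\sqrt{mKNT})$.

(iii) Start from a symmetric network, and let $S$ be a set of $K$ best channels. Lower some entries by arbitrary amounts. Suppose that each user has at most $K/4$ lowered entries in $S$, and that each channel of $S$ has at most $K/4$ lowered entries. Then $R_T=\tilde O(\sqrt{KNT})$.

(iv) If $\lambda_{kn}=f_k(\mu_n)$ for arbitrary nondecreasing functions $f_k$, then $R_T=\tilde O((K^2N)^{1/3}T^{2/3})$.

*Proof.* For (ii), take an optimal matching that serves all users. If the rows are grouped, let each group of users rotate over the channels that it received. If the columns are grouped, spread each user uniformly over the group containing its channel. Either schedule loses at most $\gamma K$ per slot and has rigidity at most $m$. Part (i) is the case $\gamma=0$ with $m=K$ or $m=1$.

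For (iii), the intact pairs between the users and $S$ form a bipartite graph of minimum degree at least $3K/4$. By Hall's theorem, a perfect matching can be removed as long as the minimum degree is at least $K/2$. This gives more than $K/4$ disjoint perfect matchings, all optimal. Their average has rigidity at most $4$.

For (iv), take an optimal matching that serves all users and sort its channels by decreasing $\mu_n$. Cut them into blocks of size $b\le K$, the last possibly smaller. Silence the users of the first block, and spread those of every other block uniformly over the preceding block. This schedule loses at most $b$ per slot and has rigidity at most $K/b$. For $N/K\le T\le K^2N$, take $b=\lceil(K^2N/T)^{1/3}\rceil$. For smaller $T$ use $R_T\le KT$, and for larger $T$ use (i). ∎

Part (iii) models degraded sensors. That class has order $KN$ free parameters and all its users may differ, yet it is learned at the symmetric rate.

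### D. Theoretical results: lower bounds

> **Theorem 2 (Lower bounds on the regret).** Let $N\ge3K$.
>
> (a) For every $d\in\{1,\dots,K\}$, every $T$ and every policy, even one that knows $d$, there is a Bernoulli network on which
> $$R_T\ge\tfrac1{32}\min\big\{KT,\ \sqrt{dKNT/3}\big\}.$$
> This network consists of $d$ groups of identical users and has an optimal schedule of rigidity $d$.
>
> (b) Let $a\ge1$ and $T\ge(48a)^2KN$. Suppose that a policy satisfies $R_T(X)\le a(1+\|X\|)\sqrt{KNT}$ for all Bernoulli networks and all schedules. Then
> $$R_T\ge\frac{\sqrt{KNT}}{900\,a}$$
> on some symmetric Bernoulli network that has an optimal schedule of rigidity at most $2K/N$.

By (a), knowing the rigidity $d\in\{1,\dots,K\}$ in advance improves the worst-case regret by at most a polylogarithmic factor. By (b), at such horizons a guarantee of the form $a\|X\|\sqrt{KNT}$ would force $a\gtrsim(N/K)^{1/4}$. The additive $1$ in Theorem 1 is therefore necessary.

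The next result shows that the usual index policy does not have the guarantee of Theorem 1.

**Proposition 1.** Let $N\ge3K$, $T\ge4N$ and $\alpha\ge1$. Apply the Hungarian algorithm, serving all users, to the individual $UCB_1$ indexes $\hat\lambda_e+\sqrt{\alpha\ln t/s}$, with a sufficiently large index for untried pairs. On some symmetric network with deterministic rewards, this policy has $R_T\ge K\sqrt{NT}/12$.

## VII. Information Sharing: Discussion

*1) Messages.* Each SU reports its own reward, which is one bit in the model of [1], and the coordinator returns a channel. The index of a pair uses only the observations of that pair. In the worst case and up to logarithms, coordination alone thus provides the gain that [1] obtains by pooling rewards.

*2) Horizon.* The proof of Theorem 1 applies to every initial segment of the $T$ slots. Restarting with doubled horizons therefore removes the need to know $T$.

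*3) Scope.* The bounds are uniform in the gaps between assignments. They make no claim about the coefficient of $\ln T$ for a fixed network as $T\to\infty$. We do not claim optimality for every structured class, such as that of Corollary 1(iv). Constants and logarithmic factors have not been optimized, and we report no simulations.

## VIII. Conclusion

A coordinated secondary network with i.i.d. rewards need not choose in advance between a fast mechanism for symmetric users and a safe one for arbitrary users. One policy competes with every schedule, at a cost governed by that schedule's rigidity. For $N\ge3K$, this cost is minimax optimal up to logarithms over the whole range from Round Robin to a fixed assignment. Open questions include the true logarithmic price of adaptation and whether a similar guarantee is possible without a coordinator.

## Appendix: Proofs

**Lemma 1 (Optimism).** With probability at least $1-2KNTe^{-\ell}$, every stage of Policy 1 satisfies
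$$\sum_t\langle\lambda,A_t\rangle\ge\tau V(\lambda-\eta)+\frac12\sum_t\langle\eta,A_t\rangle-\Phi,$$
where the sums run over the $\tau$ slots of the stage.

*Proof.* The successive observations of a pair are i.i.d. By Hoeffding's inequality and a union bound, with the stated probability we have $\lambda_e\le B_e(t)\le\lambda_e+w_{s(e,t)}$ for all $e$ and $t$. Here $s(e,t)$ counts the uses of $e$ before slot $t$.

On this event $\langle B(t)-\eta,A_t\rangle\ge V(\lambda-\eta)$, and so
$$\langle\lambda,A_t\rangle\ge V(\lambda-\eta)+\frac12\langle\eta,A_t\rangle-\sum_{e\in A_t}\big(w_{s(e,t)}-\eta_e/2\big)_+ .$$
Each combination $(e,s)$ is played at most once. Summing over the stage and using (1) proves the claim. ∎

For the next two lemmas, fix $\lambda$ and a schedule $X$, and define
$$D=1+\|X\|^2,\qquad \Psi(y)=\sum_eX_e|z_e(y)|+\sum_vs_vy_v .$$
The function $\Psi$ measures how far $y$ is from complementary slackness with $X$. Lemma 2 says that prices with small $\Psi$ have about $D$ degrees of freedom, rather than $K+N$.

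**Lemma 2 (Covering the prices).** For $W,\delta>0$, the set $\mathcal Y_W=\{y\in[0,1]^{K+N}:\Psi(y)\le W\}$ can be covered by $M$ sup-norm balls of radius $\delta$, where
$$\ln M\lesssim(D+W/\delta)\ln\big((K+N+1)(3+2/\delta)\big).$$

*Proof.* Form a weighted graph on the users, the channels and one extra vertex $o$. Give pair $e$ the weight $X_e$, and join each user or channel $v$ to $o$ with weight $s_v$. There are $p=K+N+1$ vertices, and all except $o$ have weighted degree $1$.

*Step 1: in any partition of the vertices into $r\ge8D$ parts, the edges between parts weigh at least $r/8$.*

Consider a part $U$ that avoids $o$ and whose outgoing edges weigh less than $1/2$. Its internal edges weigh at least $(|U|-\frac12)/2\ge|U|/4$. It contains at most $|U|^2/4$ user–channel pairs. By Cauchy–Schwarz, these pairs contribute at least $1/4$ to $\|X\|^2$. There are therefore at most $4\|X\|^2$ such parts.

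It follows that at least $r-4D\ge r/2$ parts have outgoing weight at least $1/2$. Each edge leaves at most two parts, which proves the claim.

*Step 2: counting colourings.*

Call a colouring of the vertices with $q$ colours *$b$-light* if its bichromatic edges weigh at most $b$. Put $r_0=\lceil8D+16b\rceil$. Start from the partition into singletons. While there are more than $r_0$ parts, choose an edge between parts with probability proportional to its weight, and merge the two parts that it joins.

By Step 1, a fixed $b$-light colouring is constant on all the final parts with probability at least
$$\prod_{r_0<r\le p}\Big(1-\frac{8b}r\Big)\ge\exp\Big(-16b\sum_{r=2}^p\frac1r\Big)\ge p^{-16b}.$$
Here we used $8b/r\le1/2$. At most $q^{r_0}$ colourings are constant on the parts of any final partition. Taking expectations, there are at most $p^{16b}q^{r_0}$ $b$-light colourings.

*Step 3: rounding the prices.*

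We may assume that $\mathcal Y_W$ contains a point $y^\circ$, which we fix. For $y\in\mathcal Y_W$, define $f(k)=y_k-y^\circ_k$ on users, $f(n)=y^\circ_n-y_n$ on channels, and $f(o)=0$. Then
$$|f(k)-f(n)|\le|z_{kn}(y)|+|z_{kn}(y^\circ)|,\qquad |f(v)-f(o)|\le y_v+y^\circ_v .$$
So the weighted sum of $|f(u)-f(v)|$ over all edges $uv$ is at most $2W$.

Let $g=\lfloor f/\delta+\xi\rfloor$, with a single $\xi$ uniform on $[0,1)$. We have $g(u)\ne g(v)$ with probability at most $|f(u)-f(v)|/\delta$. For some $\xi$, therefore, $g$ is a $(2W/\delta)$-light colouring.

Since $|f|\le1$, the values of $g$ lie in a fixed set of at most $3+2/\delta$ integers. Since $|\delta g-f|\le\delta$, the colouring $g$ determines $y$ to within $\delta$. Step 2 now gives the bound. ∎

**Lemma 3 (Random penalties).** There is a universal constant $c_1\ge1$ with the following property. Let $\theta\ge1/T$, and let the $\eta_e$ be independent and uniform on $[0,\theta]$. For each fixed schedule $X$, with probability at least $1-e^{-\ell}$,
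$$V(\lambda-\eta)\ge\langle\lambda,X\rangle-c_1\ell^2\theta\,(1+\|X\|^2).$$

*Proof.* Consider the values $W=2^i\theta D$ for integers $i\ge0$, and $h=2^{-m}\theta$ for integers $1\le m\le\lceil\log_2K\rceil+1$.

*Step 1: a uniform bound.* We show that, with probability at least $1-e^{-\ell}$, for all these $W$ and $h$,
$$y\in\mathcal Y_W\ \text{ and }\ z(y)\le\eta\quad\Longrightarrow\quad\#\{e:z_e(y)>h\}\lesssim\frac{\ell\theta W}{h^2}.\tag{11}$$

Fix $W$ and $h$. We have $D\le W/h$ and $h\ge1/(4KT)$. Lemma 2 thus gives a deterministic cover of $\mathcal Y_W$ by at most $\exp(c\ell W/h)$ balls of radius $h/8$, with $c$ universal.

For each centre $y'$, let $F(y')=\{e:z_e(y')>3h/4\}$. The probability that every penalty on $F(y')$ exceeds $h/2$ is at most $\exp(-|F(y')|h/(2\theta))$. By a union bound, except with probability $\exp(-2\ell W/h)$, every centre for which this happens satisfies
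$$|F(y')|\le2(c+2)\ell\theta W/h^2 .$$

Now let $y$ satisfy the hypothesis of (11), and let $y'$ be the centre of a ball containing it. The entries of $z(y)$ and $z(y')$ differ by at most $h/4$, so
$$\{e:z_e(y)>h\}\subseteq F(y')\subseteq\{e:z_e(y)>h/2\}\subseteq\{e:\eta_e>h/2\}.$$
This proves (11) for the given $W$ and $h$. Since $W/h\ge2^{i+m}$, the failure probabilities sum to less than $e^{-\ell}$.

*Step 2: localization.* Assume (11), and let $y$ attain the minimum in (3). Write $z=z(y)$, so that $z\le\eta\le\theta$ entrywise. By (2),
$$\langle\lambda,X\rangle-V(\lambda-\eta)=2\langle z_+,X\rangle-\Psi(y)\le\Psi(y).$$
If the left side is nonpositive, there is nothing to prove. We may therefore assume $\Psi(y)\le2\langle z_+,X\rangle$.

Let $W$ be the smallest of our values with $\Psi(y)\le W$. It suffices to show that $W\lesssim\ell^2\theta D$. This is clear if $W=\theta D$, so we may also assume $W\le2\Psi(y)$.

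The entries of $X$ sum to at most $K$. Hence the pairs with $z_e\le\theta/K$ contribute at most $\theta$ to $\langle z_+,X\rangle$. Every other pair has $h<z_e\le2h$ for one of the $O(\ell)$ values of $h$. By (11),
$$\sum_{e:\,z_e>\theta/K}z_e^2\le\sum_h4h^2\,\#\{e:z_e>h\}\lesssim\ell^2\theta W .$$
The Cauchy–Schwarz inequality now gives
$$W\le4\langle z_+,X\rangle\lesssim\theta+\|X\|\,\ell\sqrt{\theta W}\lesssim\ell\sqrt{D\theta W}.$$
Thus $W\lesssim\ell^2\theta D$. ∎

**Proof of Theorem 2.** We use a standard change of measure. Suppose that two Bernoulli networks have means in $[1/4,3/4]$, differ by at most $x$ on a set of pairs that share one channel, and agree elsewhere. Let $M\le T$ count the plays of these pairs.

The Kullback–Leibler divergence between the laws of the histories is the sum, over pairs, of the expected number of plays times the divergence of one reward [21, Ch. 15]. It is therefore at most $6x^2\,\mathbb EM$. By Pinsker's inequality, the expectations in the two networks satisfy
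$$\mathbb E'M\le\mathbb EM+Tx\sqrt{3\,\mathbb EM}.\tag{12}$$

(a) Split the users into $d$ nonempty groups of size at most $s=\lceil K/d\rceil$. Put
$$L=N-K+1\ge2s,\qquad \Delta=\tfrac18\min\big\{1,\sqrt{L/(sT)}\big\}.$$
Draw a uniformly random injection $\pi$ from users to channels. Set $\lambda_{kn}=\frac12+\Delta$ if $n=\pi(k')$ for some $k'$ in the group of $k$, and $\lambda_{kn}=\frac12$ otherwise. Round Robin within the groups is optimal and has rigidity $d$.

Fix a user $k$ and the values of $\pi$ on the other users. Then $\pi(k)$ is uniform on $L$ channels. For each such channel $n$, let $M_n$ count the slots in which a member of the group of $k$ uses it. Then $\sum_nM_n\le sT$.

Apply (12), comparing the network with $\pi(k)=n$ to the network in which none of these $L$ channels has a bonus. Averaging over $n$ and using Jensen's inequality, the expectation of $M_{\pi(k)}$ is at most
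$$sT/L+T\Delta\sqrt{3sT/L}\le3T/4 .$$
Each of the $K$ bonuses is thus missed in at least $T/4$ slots on average. So some $\pi$ gives $R_T\ge KT\Delta/4$. The claim follows from $L\ge2N/3$ and $s\le2K/d$.

(b) Put $\Delta=12a\sqrt{KN/T}\le1/4$. Consider the symmetric network with $\lceil N/2\rceil$ good channels of mean $\frac12$, the others having mean $\frac12-\Delta$. Spreading all users uniformly over the good channels is optimal and has rigidity at most $2K/N$.

Let $R$ be the regret on this network. At least $KN/3$ pairs involve a bad channel, so one such pair $e$ has expected number of plays $m\le3R/(\Delta KN)$.

Now raise $\lambda_e$ to $\frac12+\Delta$. An optimal schedule uses $e$ and spreads the other users over the good channels, and its rigidity is at most $2$. The regret on this second network is therefore at most $3a\sqrt{KNT}=\Delta T/4$. Each slot without $e$ loses at least $\Delta$, so $e$ is played at least $3T/4$ times in expectation.

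By (12) with $x=2\Delta$, and since $\Delta^2\ge1/T$,
$$\tfrac34\le m\Delta^2+\sqrt{12\,m\Delta^2}.$$
Hence $m\Delta^2\ge1/25$, and $R\ge KN/(75\Delta)=\sqrt{KNT}/(900a)$. ∎

**Proof of Proposition 1.** Let $K$ good channels pay $\Delta=\sqrt{N/T}$ to every user, and let the other channels pay $0$. Suppose that some user $k$ makes at most $T/12$ plays on bad channels.

At every slot, at least $N-2K\ge N/3$ bad channels are not assigned to other users. User $k$ has tried one of them at most $T/(4N)$ times, so its index is at least $2\Delta\sqrt{\alpha\ln t}$. Since the matching has maximum weight, the channel assigned to $k$ has an index at least as large.

If that channel is good and $t\ge3$, this forces $k$ to have used it at most $T/N$ times before. So $k$ makes at most $2+K(T/N+1)\le7T/12$ plays on good channels. Its plays then total less than $T$, a contradiction.

Every user therefore makes more than $T/12$ bad plays, and $R_T\ge K\Delta T/12=K\sqrt{NT}/12$. ∎
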